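# Locating Stops by Weighted Sums—Which Efficient Solutions Are Missed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bicriteria stop location problem trades the number of new stops in a plane transportation network against the demand they cover. We ask how much of this trade-off can be found by putting a price on each stop. Let β be the sum of deg(v) − 2 over all vertices of degree at least three, and let q be the number of demand points that are reachable from a disconnected part of the tracks. We prove that consecutive supported solutions differ by at most β + q + 1 stops. With demand-dependent norms this is attained on every connected network other than a straight segment, and for q = 0 the worst-case share of supported efficient points tends to exactly 1/(β + 1). The Lagrangian duality gap depends on a different parameter: for q = 0 and demand-dependent norms, it is bounded on a class of networks if and only if their pathwidth is bounded. If all demand points use the same norm, the gap at k stops is O(√k) on every network, and this order is best possible.

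**Keywords:** stop location, bicriteria optimization, supported solutions, Lagrangian relaxation, pathwidth

## Introduction

A planner who weighs the number of new stops against the population they reach can proceed in two ways.

- She can fix a budget of k stops and maximize the covered demand. Varying k yields all efficient points.
- She can charge a price λ per stop and maximize the covered demand minus the charges. This removes the side constraint, but varying λ yields only the so-called *supported* efficient points.

Schöbel (2005) introduced the *bicriteria stop location problem* (BSL) and took the first route. Her algorithm applies to a polygonal line on which each demand point can be covered from a connected stretch of track. She reports that this connectedness is almost satisfied in German railway data; see also Ruf and Schöbel (2004). In this paper we ask what is lost on the second route, and which features of the network cause the loss.

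On a line with connected stretches nothing is lost, since the optimal coverage is concave in k. This follows from the path-swapping argument of Aggarwal, Schieber, and Tokuyama (1994), whose cyclic form goes back to Dowker (1944). Brank and Hočevar (2026) prove it by linear programming. They also give a set system, in effect a star with three edges, for which concavity fails. For general partial covering problems, Lagrangian relaxation loses a factor of essentially 4/3 (Könemann, Parekh, and Segev, 2011; Mestre, 2008). For totally balanced matrices, Mestre (2008) proves the bound IP ≤ (1 + 3^{1−j}) LP + j·c_max for all j ≥ 1, where c_max is the largest cost of a set. He also shows on binary trees that the additive gap is unbounded. We are not aware of earlier bounds on the loss for a given network, or of a description of the networks on which it stays bounded.

We use the notation of Schöbel (2005). The network G = (V, E) is a connected plane graph with at least one edge. Its edges are straight segments, and 𝒯 is their union. Each point d of a finite set 𝒟 of demand points has a weight w_d > 0 and its own norm γ_d. Given the covering radius r, a stop *covers* d if it lies in

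$$\mathcal T(d)=\{s\in\mathcal T:\gamma_d(s-d)\le r\}.$$

For a finite set S ⊆ 𝒯, let f(S) be the total weight of the demand points covered by S. In (BSL) we minimize |S| and maximize f(S). Its weighted-sum problems are the following.

**(BSL-sum(λ))** Given λ > 0, find a finite set S ⊆ 𝒯 maximizing Φ_λ(S) = f(S) − λ|S|.

Two numbers measure how far an instance is from the case treated by Schöbel's algorithm:

$$\beta=\sum_{v\in V}\max\{\deg v-2,\,0\},\qquad q=|\{d\in\mathcal D:\mathcal T(d)\text{ is disconnected}\}|.$$

Section 1 defines supported solutions and the duality gap. In Section 2 we show that (BSL-sum) never skips more than β + q efficient points in a row. Section 3 shows that this is best possible network by network, using the freedom to choose the norms γ_d. For example, a single junction of degree three can make almost half of an arbitrarily long list of efficient points unsupported. In Section 4 we bound the duality gap by 2(pw(G) + q + 2), where pw denotes pathwidth, and prove a converse up to a square. Section 5 treats a common norm without any connectedness assumption. Open questions are stated in Section 6.

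## 1. Weighted-sum problems

Let h(k) = max{f(S) : |S| ≤ k}, and let K* be the least k at which h is maximal. Below K* one more stop always increases the coverage. Hence the efficient points are (k, h(k)) for k = 0, …, K*.

We call k *supported* if some (BSL-sum(λ)) has an optimal solution with k stops. Equivalently, (k, h(k)) lies on the upper concave envelope of the efficient points; see Ehrgott (2005). Both 0 and K* are supported. If the maximizers of some Φ_λ have exactly two different sizes, then these sizes are consecutive supported numbers.

Let a < b be consecutive supported numbers, and let λ = (h(b) − h(a))/(b − a). Then Pareto solutions with a and with b stops both maximize Φ_λ. For a ≤ k ≤ b we define the *duality gap*

$$\sigma(k)=\frac{\max_S\Phi_\lambda(S)-\bigl(h(k)-\lambda k\bigr)}{\lambda}.$$

This is the distance, measured in stops, from (k, h(k)) to the envelope. It is also the gap between min{|S| : f(S) ≥ h(k)} and the Lagrangian dual obtained by relaxing the coverage constraint. It vanishes exactly if k is supported.

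In our constructions we describe a demand point by its ball {x : γ_d(x − d) ≤ r}, which can be any centrally symmetric convex body. We allow centers to coincide. This is harmless: enlarging all balls slightly and then moving their centers by still less changes neither h nor q.

## 2. The distance between supported solutions

Fix finite sets A, B ⊆ 𝒯 and subdivide G at their points. A *link* is a path from a point of A∖B to a point of B∖A with no inner vertex in A ∪ B. Let Γ₀ be the graph on the symmetric difference A△B in which two points are adjacent if they are the ends of a link. The *surplus* of U ⊆ A△B is

$$\operatorname{sur}(U)=|U\cap B|-|U\cap A|.$$

**Lemma 1.** If U₁, …, U_m are distinct components of Γ₀, then sur(U₁) + … + sur(U_m) ≤ m + β.

*Proof.* A component with one point has surplus at most 1. Let U be a larger component. Order its points as x₁, x₂, … such that x₁ ∈ A and each later point has a link to an earlier one. We grow a tree F from x₁. For each i ≥ 2 we follow such a link from x_i until it first meets the current tree, and add this path.

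Cutting F at the points of U divides it into subtrees, which we call regions. Every region contains a point of A. Indeed, an added path is either a complete link, which forms a new region with one end in A, or it ends at a vertex outside U and enlarges an existing region.

Root F at x₁. A point of B that is not a leaf is the top vertex of some region. Assign to it a point of A in that region. The edge from the assigned point to its parent belongs to the same region. Hence the assignment is injective and does not use x₁. Thus at most |U ∩ A| − 1 points of U ∩ B are not leaves. Since F has 2 + Σ_v max{deg_F v − 2, 0} leaves,

$$\operatorname{sur}(U)\le 1+\sum_{v\in V\cap F}\max\{\deg_G v-2,\,0\}.$$

If two links share an inner vertex, their union contains a link from the A-end of one to the B-end of the other. Therefore the trees of different components are vertex-disjoint, and summation proves the lemma. □

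**Theorem 1.** Let g = β + q + 1, and let 0 ≤ a < b ≤ K* with b − a > g. Then there is a j ∈ {1, …, g} such that

$$h(a+j)+h(b-j)\ge h(a)+h(b).$$

In particular, consecutive supported numbers differ by at most β + q + 1.

*Proof.* Let A and B be Pareto solutions with a and b stops. We extend Γ₀ to a graph Γ. For each disconnected set 𝒯(d) that meets both A∖B and B∖A, we add one edge joining a point of A∖B and a point of B∖A in 𝒯(d).

A component of Γ consists of at most q + 1 components of Γ₀. By Lemma 1 its surplus is at most g. The surpluses add up to b − a > 0, so some component U has surplus j ∈ {1, …, g}. Put

$$C=A\triangle U,\qquad C'=B\triangle U.$$

Then |C| = a + j and |C′| = b − j. Moreover C ∪ C′ = A ∪ B and C ∩ C′ = A ∩ B.

A demand point covered by one of A and B is thus covered by at least one of C and C′. Suppose that d is covered by both A and B. If it is covered by A ∩ B, it is covered by both C and C′. Otherwise 𝒯(d) contains both ends of an edge of Γ. For disconnected 𝒯(d) this holds by construction. For connected 𝒯(d), a shortest path from A to B within 𝒯(d) is a link. Each edge of Γ has one end in C and the other in C′, so again both sets cover d.

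Hence f(C) + f(C′) ≥ f(A) + f(B), which is the first claim. If A and B maximize Φ_λ, then so does C. Then a + j is a supported number strictly between a and b. □

**Corollary 1.** At least 1 + K*/(β + q + 1) of the K* + 1 efficient points are supported. If G is a path or a cycle and q = 0, then h is concave and all efficient points are supported.

## 3. Instances attaining the bound

Let u and v be distinct points of 𝒯. We call the segment uv a *piece* if it lies in an edge of G, and a *chord* if it meets 𝒯 only in u and v.

**Lemma 2.** For each piece or chord uv there is a demand point d with 𝒯(d) = uv ∩ 𝒯.

*Proof.* Take as the ball a thin rhombus with long diagonal uv. An edge containing uv meets it exactly in uv. An edge disjoint from uv misses it if it is thin enough. Any other edge meets uv in just one of its ends and does not leave that end along uv. A sufficiently thin rhombus meets such an edge only in this point. □

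Let F₀ ⊆ 𝒯 consist of a spanning tree of G together with the first and the last third of every other edge. Then F₀ is a tree in which all vertices of G keep their degrees. It therefore has β + 2 leaves.

We first show that the same junctions can cause a jump of maximal length arbitrarily often.

**Theorem 2.** Let G be any network with β ≥ 1, and put m = β + 1. There is a number ν, depending only on G, with the following property. For every N ≥ 2 there is an instance on G with q = 0 and K* = ν + mN whose supported numbers k ≥ ν + m are exactly

$$\nu+m,\ \nu+2m,\ \dots,\ \nu+Nm.$$

As N grows, the share of supported efficient points thus tends to 1/(β + 1).

*Proof.* Direct F₀ away from one of its leaves. We call the m edges whose heads are leaves *outer*, and the remaining ν edges *inner*. The *children* of an inner edge are the edges leaving its head. Since β ≥ 1, every outer edge is a child.

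In the interior of each edge e we choose a segment, its *zone*. The zone contains points p₁ᵉ, …, p_Nᵉ, which approach the tail of e in this order. *Heavy* demand points will prescribe the possible patterns of stops in each zone. *Light* demand points will force all zones to change their patterns at the same time.

*Outer edges.* Put M = (N + 1)! and ℓ = N!. Identify the edge with [0, M], with its tail at 0. The zone is [1, M − 1], and p_n = M/(n + 1). Each subinterval of the zone with integer ends and at least ℓ integer points receives a heavy demand point of weight 1, by Lemma 2.

Suppose that n stops at integer points divide [0, M] into parts of lengths z₀, …, z_n. They miss Σ φ(z_i) of these intervals, where

$$\varphi(z)=\tfrac12(z-\ell)(z-\ell+1)\ \text{ for } z\ge\ell,\qquad \varphi(z)=0\ \text{ for } z<\ell .$$

The function φ is convex on the integers, with positive second difference at every z ≥ ℓ. For n ≤ N the mean length M/(n + 1) is an integer and at least ℓ. Hence

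$$P_n=\{p_n,2p_n,\dots,np_n\}$$

is the unique best set of n integer stops. It is also the unique best set of n arbitrary stops. For a best set, rounding all stops down loses nothing, and neither does rounding all stops up, so both roundings must give P_n.

Let u(n) be the largest weight that n stops cover in this zone. For 0 ≤ n ≤ N we obtain

$$u(n)=\text{const}-\frac{M^2}{2(n+1)}-\frac{(n+1)\ell(\ell-1)}2 ,$$

which is strictly concave in n. The set P_N meets all intervals and P_{N−1} does not. So u is strictly increasing up to N and constant afterwards.

*Inner edges.* We treat these from the leaves upwards. Let e have head v. Choose p₁ᵉ, …, p_Nᵉ at increasing positive distances from v, all very close to v. The zone is the segment p₁ᵉp_Nᵉ. It receives one heavy demand point of weight u(N) + 1. We add two kinds of light demand points.

(i) For each child e′ of e and each t = 1, …, N − 1, we add a demand point of weight 2. Its ball is the parallelogram

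$$v+[0,1]\,(p^e_t-v)+[0,1]\,(p^{e'}_{t+1}-v).$$

If e and e′ are collinear, we take instead a thin rhombus whose long diagonal joins these two points.

(ii) For each t = 1, …, N, we add a demand point for the piece from p_tᵉ to the tail of e. Its weight c_e is the number of children of e, minus 1 if e is itself a child. It is omitted if c_e = 0.

If the zone of e is close enough to v, a ball of kind (i) meets 𝒯 only in edges of F₀ at v, and it avoids the zones of the other children of e. It is convex and contains v, so its set 𝒯(d) is connected. It meets e ∪ e′ exactly in the path from $p^e_t$ through v to $p^{e'}_{t+1}$. In particular q = 0.

*The supported solutions.* Multiply all heavy weights by a large number R. Fix n ∈ {1, …, N − 1}, and put μ = u(n + 1) − u(n) and λ = Rμ + 1. Writing f_heavy for the unscaled heavy coverage, we have

$$\Phi_\lambda(S)=R\bigl(f_{\rm heavy}(S)-\mu|S|\bigr)+\bigl(f_{\rm light}(S)-|S|\bigr).$$

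The first bracket is an integer. It is maximal exactly if S consists of one stop in each inner zone and of P_n or P_{n+1} in each outer zone. Choose R larger than ν + mN plus the total light weight. Then every maximizer of Φ_λ has this form.

On an inner edge, a stop strictly between p_tᵉ and p_{t+1}ᵉ can be moved to p_tᵉ without loss. We may therefore describe S by states x_e ∈ {1, …, N}. An inner edge in state x carries the stop p_xᵉ, and an outer edge in state x carries P_x.

A demand point of kind (i) is missed exactly if x_{e′} ≤ t < x_e. For the pair (e, e′) the missed weight is therefore

$$2\max\{x_e-x_{e'},0\}=|x_e-x_{e'}|+x_e-x_{e'} .$$

Summed over all pairs, the terms x_e − x_{e′} give Σ_inner c_e x_e − Σ_outer x_e. The covered weight of kind (ii) is Σ_inner c_e x_e, and |S| = ν + Σ_outer x_e. All linear terms cancel, leaving

$$f_{\rm light}(S)-|S|=\text{const}-\sum_{(e,e')}|x_e-x_{e'}| .$$

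This is maximal exactly if all states equal n or all states equal n + 1. Hence ν + mn and ν + m(n + 1) are consecutive supported numbers. If all states equal N, every demand point is covered. So K* = ν + mN. □

**Corollary 2.** All efficient points are supported in every instance on G with q = 0 if and only if G is a path or a cycle.

The instances of Theorem 2 are exponentially large in N. Our second construction is small, and it gives all remaining lower bounds. For a vertex set X of a graph F, let cut(X) be the number of edges with exactly one end in X.

**Lemma 3.** Let F be a connected bipartite graph with classes A and B, where |A| < |B|, and let λ be at least its maximum degree. Suppose that its vertices are distinct points of 𝒯, and that each edge is a chord, or a piece with no vertex of F in its interior. Then there is an instance on G in which q is the number of chords, |A| and |B| are consecutive supported numbers, and

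$$\sigma(k)=\frac1\lambda\min\{\operatorname{cut}(X):X\subseteq V(F),\ |A\triangle X|=k\}\qquad(|A|\le k\le|B|).\tag{1}$$

*Proof.* Give each edge of F a demand point of weight 2, by Lemma 2. Give each vertex v a demand point of weight λ − deg_F v, omitted if this is zero, whose ball is a small disc about v.

If the discs are small enough, their sets 𝒯(d) are connected, and everything covered by a point of 𝒯 is also covered by a single vertex of F. So it suffices to consider sets S ⊆ V(F). For these,

$$f(S)=\sum_{v\in S}(\lambda-\deg_F v)+2\,|\{\text{edges meeting }S\}|=\lambda|S|+\operatorname{cut}(S).$$

Thus Φ_λ(S) = cut(S) ≤ |E(F)|. Since F is connected, equality holds only for S = A and S = B. Finally, |E(F)| − cut(S) = cut(A△S), which gives (1). □

We call F *normal* if all its leaves lie in B and all its vertices of degree at least three lie in A. Every connected graph with an edge has a normal subdivision: put the leaves into B and the other vertices into A, and subdivide each edge whose ends are in the same class.

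Let ω(X) = Σ_{v∈X} |deg_F v − 2|. If F is normal, then

$$2|X\cap B|-2|X\cap A|=\omega(X)+\sum_{v\in X\cap B}\deg_F v-\sum_{v\in X\cap A}\deg_F v .$$

Edges inside X cancel in the last two sums. Hence

$$\bigl|\,2(|A\triangle X|-|A|)-\omega(X)\,\bigr|\le\operatorname{cut}(X),\qquad 2(|B|-|A|)=\omega(V(F)).\tag{2}$$

**Theorem 3.** Let 𝒯 not be a straight segment, and let q ≥ 0. Then there is an instance on G with exactly q disconnected sets 𝒯(d) in which two consecutive supported numbers differ by β + q + 1.

*Proof.* Some vertex v has two consecutive edges e₁ and e₂ enclosing an angle smaller than π. Choose a point y on e₂ close to v. Remove from F₀ exactly q separate open segments of e₁, close to v but not ending at v. Join y by a chord to the end of each removed segment that is farther from v. The result is a tree with β + q + 2 leaves.

Put the leaves and the chord ends on e₁ into B, and all other vertices into A. Subdivide the edges whose ends are in the same class; none of them is a chord. We obtain a normal tree F. A tree with L leaves has ω(V(F)) = 2L − 2, so (2) gives |B| − |A| = β + q + 1. Now apply Lemma 3. □

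## 4. The duality gap and pathwidth

We now ask how far the skipped points can lie from the envelope. We use the following description of pathwidth (Kinnersley, 1992). The number pw(H) is the least p for which the vertices of H can be ordered so that each initial segment contains at most p vertices with a neighbor outside that segment.

The next lemma merges two weighted-sum solutions along an auxiliary graph. Mestre (2008) does this along a forest for totally balanced matrices.

**Lemma 4.** Let A and B be Pareto solutions whose sizes a < b are consecutive supported numbers. Let H be a graph on a finite subset of 𝒯 containing A ∪ B. Suppose that, whenever d is covered by both A and B, there is a path of H from A to B, possibly a single vertex, all of whose vertices cover d. Then σ(k) ≤ 2 pw(H) for a ≤ k ≤ b.

*Proof.* Take an optimal order v₁, …, v_n of the vertices. Let X_i = {v₁, …, v_i}, and let Z_i be the set of vertices of X_i with a neighbor outside X_i. Define

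$$C_i=(B\cap X_i)\cup(A\setminus X_i)\cup Z_i,\qquad C_i'=(A\cap X_i)\cup(B\setminus X_i)\cup Z_i .$$

Then C_i ∪ C_i′ ⊇ A ∪ B. Let d be covered by both A and B, and consider its path. If the path meets Z_i, both sets cover d. Otherwise it lies entirely inside or entirely outside X_i. Then one of its ends is in C_i and the other is in C_i′. Hence

$$f(C_i)+f(C_i')\ge f(A)+f(B),\qquad |C_i|+|C_i'|\le a+b+2\operatorname{pw}(H).$$

Let λ be the price at which A and B are both optimal. Since Φ_λ(C_i′) ≤ max Φ_λ, we obtain Φ_λ(C_i) ≥ max Φ_λ − 2λ pw(H).

Finally, C₀ = A, C_n = B and C_{i+1} ⊆ C_i ∪ {v_{i+1}}. So some C_i has exactly k stops. □

**Theorem 4.** In every instance, σ(k) ≤ 2(pw(G) + q + 2) for all k.

*Proof.* Let H be G subdivided at A ∪ B, with one additional edge for each disconnected 𝒯(d) that meets A∖B and B∖A, as in Theorem 1. This graph satisfies the assumption of Lemma 4.

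Subdividing raises the pathwidth by at most 2 in total. For each edge of G, we repeat an original bag containing its ends and add to the copies two consecutive subdivision vertices at a time. Each additional edge raises the pathwidth by at most 1. □

For example, a main line with any number of unbranched spurs has bounded pathwidth. For q = 0 the weighted sums may skip many efficient points there, but these stay within a constant number of stops of the envelope.

For the converse, let δ(G) be the supremum of σ(k) over all k and all instances on G with q = 0. The *wall* W_s is obtained from the grid with s rows and 2s columns by keeping the vertical edge from (i, j) to (i + 1, j) only if i + j is even.

Part 1 of the next lemma uses the same target 1 + 4 + 16 + … as the binary tree example of Mestre (2008). Related isoperimetric bounds for trees, and their connection with pathwidth, are given by Bharadwaj and Chandran (2009).

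**Lemma 5.** Let F be normal, and let c(k) denote the minimum in (1).

1. If F is a subdivision of the complete binary tree of height n ≥ 1, then c(k) ≥ (n − 5)/6 for some k between |A| and |B|.
2. If F is a subdivision of W_s with s ≥ 3, then c(k) ≥ (s − 4)/2 for some k between |A| and |B|.

*Proof.* 1. We have ω(V(F)) = 2^{n+1} − 2, so |B| − |A| = 2ⁿ − 1. Let t be the sum of 4^i over 0 ≤ i < ⌊n/2⌋, and let k = |A| + t. Suppose that |A△X| = k and cut(X) = c.

The indicator function of X is a signed sum of the indicator functions of the c subtrees below the cut edges, plus that of V(F) if X contains the root. Each of these subtrees has an ω-value of the form 2^j − 1. So ω(X) is a signed sum of at most 2c + 2 powers of two. By (2), 2t is a signed sum of at most 3c + 2 powers of two.

Evaluate this sum, taking the positive terms first. Each term flips a contiguous block of binary digits. It therefore increases the number of maximal blocks of ones by at most one. The number 2t has ⌊n/2⌋ such blocks. Hence 3c + 2 ≥ (n − 1)/2.

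2. Let k = |A| + ⌊(|B| − |A|)/2⌋. Suppose that |A△X| = k and cut(X) = c. We may assume c < s. The wall has at least (s − 2)(2s − 2) vertices of degree three. By (2), both X and its complement have ω-value at least (s − 1)(s − 2) − c − 1.

The column pairs {2j − 1, 2j} give s disjoint connected subgraphs, each meeting every row. One of them contains no cut edge. Hence all rows without a cut edge lie on the same side. At most c rows remain, and each has ω-value at most 2s. Vertices outside the rows do not contribute to ω. Therefore

$$2sc\ge(s-1)(s-2)-c-1,$$

which implies c ≥ (s − 4)/2. □

We need two results from graph theory, in which tw denotes treewidth.

- A planar graph with no n × n grid minor has treewidth at most 6n − 5 (Robertson, Seymour, and Thomas, 1994).
- A graph G containing no subdivision of the complete binary tree of height n + 1 has pathwidth at most (tw(G) + 1)n + 1 (Groenland et al., 2023, Theorem 1.1).

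**Theorem 5.** For every network G, the number δ = δ(G) satisfies

$$\delta\le 2\operatorname{pw}(G)+4,\qquad \operatorname{tw}(G)\le72\delta+55,\qquad \operatorname{pw}(G)\le(\operatorname{tw}(G)+1)(18\delta+5)+1 .$$

Hence pw(G) = O((δ + 1)²), and δ is bounded on a class of networks if and only if the pathwidth is. On trees, and on every class of bounded treewidth, δ(G) + 1 = Θ(pw(G)).

*Proof.* The first inequality is Theorem 4. For the others we apply Lemmas 3 and 5 with λ = 3 to normal subdivisions of subgraphs of G. No chords occur, so q = 0.

For s = ⌊6δ⌋ + 5 we have (s − 4)/6 > δ, so G contains no subdivision of W_s. As W_s has maximum degree three, it is not a minor of G either. Hence G has no 2s × 2s grid minor, and tw(G) ≤ 12s − 5 ≤ 72δ + 55.

For n = ⌊18δ⌋ + 5 we have (n + 1 − 5)/18 > δ. So G contains no subdivision of the complete binary tree of height n + 1, which gives the third inequality. □

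## 5. Stop location with a common norm

If neither q nor the norms are restricted, the gap can be linear in k on a line with a single bend. To see this, place n points in the interior of one edge and 3n points in the interior of the other. Apply Lemma 3 with λ = 3n to the complete bipartite graph of chords. A set of 2n vertices, x of them in the smaller class, leaves n² + 2x(n − x) edges uncut. Hence σ(2n) = n/3.

This cannot happen if all demand points use the same norm, even with individual radii. The reason is a planar exchange graph. Such graphs are known from the analysis of local search (Mustafa and Ray, 2010; Chaplick et al., 2018). We obtain ours by contracting Voronoi cells, as in Cohen-Addad, Klein, and Mathieu (2019).

**Theorem 6.** If all γ_d are positive multiples of one norm γ, then σ(k) = O(√k). The constant is absolute, and G and q are arbitrary.

*Proof.* Let A and B be as in Lemma 4, with a ≤ k ≤ b. Draw a segment from each demand point to each point of A ∪ B covering it. Regard the drawing as a plane graph whose vertices are the ends and crossings of the segments and the points of A ∪ B. Measure edge lengths by γ.

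Choose a forest of shortest paths to the set A ∪ B, and let ρ(x) be the root of the tree containing x. Contracting each tree to its root gives a planar graph H on A ∪ B. If the vertex x lies on the segment from d to s, then

$$\gamma(\rho(x)-d)\le\gamma(x-d)+\gamma(\rho(x)-x)\le\gamma(x-d)+\gamma(s-x)=\gamma(s-d).$$

So ρ(x) covers d. If d is covered by both A and B, two segments at d therefore yield a walk in H from A to B all of whose vertices cover d.

This walk contains a point of A ∩ B or an edge between A and B. We may thus delete all edges of H with no end in A, as well as loops and repeated edges, and Lemma 4 still applies.

By Euler's formula, at most 2a vertices outside A have degree three or more. Delete the other vertices outside A, replacing each one of degree two by an edge between its neighbors. The remaining planar graph has at most 3a vertices. Planar graphs on n vertices have pathwidth O(√n) (see Bodlaender, 1998). Each deleted vertex can be restored in its own copy of a bag containing its neighbors, which raises the width by at most one in total. Hence pw(H) = O(√a + 1), and Lemma 4 completes the proof. □

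**Theorem 7.** There are instances with arbitrarily large k and σ(k) = Ω(√k) in which 𝒯 is one polygonal line, all γ_d equal the Euclidean norm, and all weights are 1 or 2.

*Proof.* Draw W_s in the integer lattice with all coordinates doubled. Subdivide each edge at its midpoint and delete the original leaves. This gives a normal subdivision F of W_s whose class B consists of the midpoints. Moreover, F is an induced subgraph of the lattice.

Let r = 1/2. Place a demand point at the center of each unit lattice edge with one or two ends in F, and use the number of these ends as its weight. For S ⊆ V(F) we get f(S) = 4|S| + cut(S), as in Lemma 3.

The points at distance less than 1/4 from the drawing of F form a connected open set. Let 𝒯 be a simple polygonal line in this set through all vertices of F.

Consider x ∈ 𝒯. After a symmetry of the lattice, x lies in (−1/4, 1/2] × (−1/4, 1/4) and the origin is a vertex of F. The only edge centers that can be within distance 1/2 of x are (±1/2, 0) and (0, ±1/2). The origin covers all of them. So stops may be restricted to V(F), and (1) holds with λ = 4.

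By Lemma 5 we have σ(k) ≥ (s − 4)/8 for some k between |A| and |B|. Both of these numbers are of order s². □

## 6. Conclusion

The weighted sums for (BSL) can fail in two ways, and for connected sets 𝒯(d) these are governed by different features of the network. The amount of branching determines exactly how many efficient points can be skipped in a row. The pathwidth determines, up to a square, how far the skipped points can lie from the concave envelope. Each demand point with a disconnected set 𝒯(d) adds at most one stop to the first bound and two to the second.

Two questions remain open. We do not know whether δ(G) + 1 = Θ(pw(G)) holds for all plane networks; Theorem 5 proves this only for bounded treewidth. Moreover, the lower bounds for a prescribed network in Theorems 2, 3 and 5 use demand-dependent norms. For a prescribed network with a single norm, the worst case may also depend on the angles and distances between the tracks.
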